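# A Short Proof of the Performance-Barrier Event-Triggering Theorem for a Class of Reaction-Diffusion PDEs

Claude

*Autonomous unpublished manuscript*

## Abstract

Rathnayake, Diagne, Cortés, and Krstic designed a performance-barrier event-triggered backstepping controller for a one-dimensional reaction-diffusion PDE with Robin actuation and full-state feedback. Under a lower bound on the Robin coefficient and explicit conditions on the trigger parameters, they proved a uniform dwell-time, adherence to the barrier, and global exponential convergence in $L^2$. We give a short proof of this theorem with the same hypotheses and constants. The existing proof compares the closed loop with an auxiliary event-triggered system, whose dwell-time comes from a Riccati inequality for a quotient. We replace both steps by one differentiation of a weighted difference. The same inequality yields the periodic event-triggered and self-triggered theorems, without their additional upper bound on the decay parameter of the dynamic variable. For the continuous-time trigger, that variable may also start at zero.

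*Key words:* backstepping, reaction-diffusion PDEs, performance-barrier, event-triggered control, dwell-time.

## 1 Introduction

### 1.1 The State of the Art

An event-triggered controller holds its output until a test on the state calls for a new value [14]. In a dynamic trigger [2], the test compares the holding error $d$ with an auxiliary variable $m$. Besides convergence, one must prove a *dwell-time*, that is, a positive lower bound on the time between updates.

Ong and Cortés [6] proposed triggers that let the Lyapunov function rise while it stays under a decaying *performance-barrier*. Rathnayake, Diagne, Cortés, and Krstic [9] brought this idea to reaction-diffusion PDEs. Their main result, [9, Theorem 1], concerns the continuous-time trigger (P-CETC). Their Theorems 2 and 3 concern its periodic (P-PETC) and self-triggered (P-STC) versions. Related designs for traffic flow appear in [15].

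In [9], the dwell-time is obtained in two stages. A comparison lemma first shows that the P-CETC fires no earlier than a "regular" trigger, which has its own dynamic variable and no barrier. The dwell-time of the regular trigger is then imported from earlier work, in particular [10, Theorem 1]. That proof differentiates a quotient of the form
$$\psi=\frac{d^2-\gamma(1-\sigma)m}{\gamma\sigma m},$$
selects an interval on which $0\le\psi\le1$, derives a Riccati inequality there, and integrates it. The quotient method is also used in [13]. The periodic trigger requires a further argument, in which a forced $2\times2$ system is solved by diagonalization ([7, Lemma 2], [9, Proposition 2]).

Time-varying weights on the sampling error are an established tool in sampled-data control [5] and in event-triggered control with an enforced waiting time [1]. For hyperbolic PDEs, the recent design [12], which builds on [8], adds such a term to the Lyapunov function, with a weight governed by a Riccati equation. Its trigger imposes the dwell-time by definition, so it does not give the dwell-time of the trigger in [9].

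### 1.2 Contributions

We prove [9, Theorem 1] without the auxiliary system, the comparison lemma, the quotient, or the Riccati inequality. We differentiate $\gamma m-p\,d^2$, where the weight $p$ solves a scalar *linear* equation chosen to cancel the terms in $d^2$. The remaining terms are nonnegative while $p\le1/(1-\sigma)$. The time that $p$ takes to reach this level is exactly the dwell-time of [9]. This calculation is Lemma 3.

The same lemma replaces the matrix argument, and one induction then covers all three triggers. Two small extensions follow:

- The restriction $\eta\le2b/B$ in [9, Theorems 2 and 3] is unnecessary.
- The P-CETC admits $m(0)=0$, where the quotient is undefined.

Several ingredients are due to others. The PDE estimates in Lemma 1 follow [10], and the sign arguments in Lemma 2 follow [9]; both are proved here in full. The idea of a time-varying weight comes from [1,5]. At the sampling instants of the periodic trigger, inequality (19) is that of [9, Proposition 2], where $e^{-\eta r}p(r)$ occurs as an entry of a matrix exponential. Our contribution is its direct derivation and the observation that it already contains the dwell-time, which [7,9] use as a separate input.

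Apart from textbook analysis, the only result we import is the classical existence theorem for the backstepping kernel, which is needed to define the controller.

### 1.3 Organization

Section 2 describes the plant and the sampled feedback. Section 3 treats the three triggers in turn, and Section 4 concludes. The controllers are unchanged, so we refer to [9, Section 4] for simulations.

### 1.4 Notation

We write $\|\cdot\|$ for the norm of $L^2(0,1)$ and $u[t]$ for $u(\cdot,t)$. We set $\mathbb R_+=(0,\infty)$, $\mathbb N=\{0,1,\dots\}$, and $\inf\emptyset=\infty$. When time is suppressed, $u(1)$ means $u(1,t)$.

## 2 Continuous-time Control and Emulation

The plant is
$$u_t=\varepsilon u_{xx}+\lambda(x)u,\qquad 0<x<1,\tag{1}$$
$$\theta_1u_x(0,t)+\theta_2u(0,t)=0,\qquad u_x(1,t)+qu(1,t)=U(t),\tag{2}$$
where $\varepsilon,q>0$, $\lambda\in C^2([0,1];\mathbb R_+)$, and $(\theta_1,\theta_2)$ is $(1,0)$ or $(0,1)$.

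### 2.1 Backstepping Control Design

**Assumption 1.** With $\lambda_{\max}=\max_{[0,1]}\lambda$, we have $q>\dfrac{\lambda_{\max}}{2\varepsilon}+\dfrac{\theta_1}{2}$.

For $\lambda\in C^1([0,1])$, the problem
$$\varepsilon(K_{xx}-K_{yy})=\lambda(y)K,\qquad \theta_1K_y(x,0)+\theta_2K(x,0)=0,\qquad K(x,x)=-\frac1{2\varepsilon}\int_0^x\lambda\tag{3}$$
has a unique $C^2$ solution on $0\le y\le x\le1$ [4,11].

Since our $\lambda$ is $C^2$, this solution is $C^3$. Indeed, integrating (3) for $G(x+y,x-y)=K(x,y)$ gives
$$G(\xi,\zeta)=g(\xi)+(\theta_1-\theta_2)g(\zeta)+\int_\zeta^\xi\!\!\int_0^\zeta F\,ds\,dr+2\theta_1\int_0^\zeta\!\!\int_0^rF\,ds\,dr,$$
where $g(\xi)=K(\xi/2,\xi/2)$ is $C^3$ and $F(r,s)=\lambda(\frac{r-s}2)G(r,s)/(4\varepsilon)$ is $C^2$.

The feedback gain is
$$k(y)=\wp K(1,y)+K_x(1,y),\qquad \wp=q-\frac1{2\varepsilon}\int_0^1\lambda.\tag{4}$$
Thus $k\in C^2([0,1])$ and $\theta_1k'(0)+\theta_2k(0)=0$. Assumption 1 gives $\wp>\theta_1/2$.

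The backstepping transformation and its inverse are
$$w(x)=u(x)-\int_0^xK(x,y)u(y)\,dy,\qquad u(x)=w(x)+\int_0^xL(x,y)w(y)\,dy,\tag{5}$$
where $L$ is the continuous Volterra resolvent of $K$. (We do not use the PDE for $L$ in [9, (20)], in which $\lambda(y)$ should read $\lambda(x)$.)

Let $\tilde K=1+\|K\|_{L^2}$ and $\tilde L=1+\|L\|_{L^2}$, with norms taken over the triangle, and let $\check L=\|L(1,\cdot)\|$. The Cauchy–Schwarz inequality gives
$$\|w\|\le\tilde K\|u\|,\qquad\|u\|\le\tilde L\|w\|,\qquad u(1)^2\le2w(1)^2+2\check L^2\|w\|^2.\tag{6}$$

### 2.2 Emulation of the Backstepping Boundary Control

Let $0=t_0<t_1<\cdots$ be the event times. If $t_{j+1}=\infty$, then $t_j$ is the last event. Between $t_j$ and $t_{j+1}$, the input and the holding error are
$$U_j=\int_0^1k(y)u(y,t_j)\,dy,\qquad d(t)=U_j-\int_0^1k(y)u(y,t)\,dy.\tag{7}$$
In particular, $d(t_j)=0$. The next fact is standard (compare [3, Theorem 4.11]).

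**Proposition 1 (Well-posedness under a held input).** *Let $u[t_j]\in L^2(0,1)$ and $U\equiv U_j$. Then (1), (2) has a solution*
$$u\in C^0([t_j,\infty);L^2(0,1))\cap C^1((t_j,\infty)\times[0,1])$$
*with $u[t]\in C^2([0,1])$ for $t>t_j$. It is unique in this class on every time interval starting at $t_j$.*

**Proof.** Take $t_j=0$. The operator $\mathcal A=\varepsilon\partial_x^2+\lambda$, with the homogeneous conditions (2), is self-adjoint and bounded above. The function $\ell(x)=U_jx^2/(2+q)$ satisfies (2). Hence
$$u[t]=\ell+e^{t\mathcal A}(u[0]-\ell)+\int_0^te^{s\mathcal A}(\varepsilon\ell''+\lambda\ell)\,ds$$
is a solution. By the spectral theorem, it belongs to $C^0([0,\infty);L^2)\cap C^1((0,\infty);H^2)$. The embedding $H^2\subset C^1$ and equation (1) give the stated regularity. The difference $z$ of two solutions satisfies $\frac{d}{dt}\|z\|^2\le2\lambda_{\max}\|z\|^2$ and $z[0]=0$, so it vanishes. $\square$

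We call this the *held solution*. It is defined for all $t\ge t_j$, and each trigger below selects $t_{j+1}$ by examining it.

Along the held solution, two integrations by parts in (5) give
$$\begin{aligned}w_t-\varepsilon w_{xx}={}&\Big(\lambda+2\varepsilon\frac{d}{dx}K(x,x)\Big)u+\varepsilon\big(K(x,0)u_x(0)-K_y(x,0)u(0)\big)\\&+\int_0^x\big(\varepsilon K_{xx}-\varepsilon K_{yy}-\lambda(y)K\big)u\,dy.\end{aligned}$$
All three terms vanish by (2) and (3). Using also $K(0,0)=0$ and $\wp-K(1,1)=q$, we obtain
$$w_t=\varepsilon w_{xx},\qquad\theta_1w_x(0)+\theta_2w(0)=0,\qquad w_x(1)+\wp w(1)=d.\tag{8}$$

## 3 Performance-barrier Event-triggered Control

### 3.1 Selection of Event-trigger Parameters

The parameters are those of [9]. We also allow $c=0$, which gives the regular trigger. Fix $\gamma,\eta>0$, $c\ge0$, and $\sigma\in(0,1)$, and put
$$\beta_1=\frac{3\|\varepsilon k''+\varepsilon k(1)k+\lambda k\|^2}{\gamma(1-\sigma)},\qquad\beta_2=\frac{3\varepsilon^2\big(qk(1)+k'(1)\big)^2}{\gamma(1-\sigma)}.\tag{9}$$
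Since $\wp>\theta_1/2$, there are $B,\kappa>0$ such that
$$\varepsilon B\Big(\min\Big\{\wp-\frac{\theta_1}2,\frac12\Big\}-\frac1{2\kappa}\Big)>2\beta_1\tilde L^2+2\beta_2+4\beta_2\check L^2.\tag{10}$$
Fix any such pair and define
$$\begin{gathered}\rho=\frac{\varepsilon\kappa B}2,\qquad b=\frac{\varepsilon B}4-\beta_1\tilde L^2-2\beta_2\check L^2,\qquad b^*=\min\Big\{\frac{2b}B,\eta\Big\},\\ a=1+3\varepsilon^2k(1)^2+\eta,\qquad\tau=\frac1a\ln\Big(1+\frac{\sigma a}{(1-\sigma)(a+\gamma\rho)}\Big).\end{gathered}\tag{11}$$
Condition (10) implies $b>0$.

### 3.2 Preliminaries

Write
$$E=\frac B2\|w\|^2,\qquad f=\beta_1\|u\|^2+\beta_2u(1)^2\ge0.$$
The following lemma reduces the analysis of the P-CETC to scalar inequalities.

**Lemma 1.** *Along the held solution, for $t>t_j$,*
$$\frac{d}{dt}\big(d^2\big)\le(a-\eta)d^2+\gamma(1-\sigma)f,\tag{12}$$
$$\dot E\le-b^*E+\rho d^2-f.\tag{13}$$

**Proof.** Differentiate (7) and integrate by parts twice. The boundary terms at $0$ vanish, because $k$ and $u$ satisfy the same condition there. Since $u_x(1)=d+\int_0^1ku-qu(1)$, we find
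$$\dot d=-\varepsilon k(1)d+\varepsilon\big(qk(1)+k'(1)\big)u(1)-\int_0^1\big(\varepsilon k''+\varepsilon k(1)k+\lambda k\big)u\,dy.$$
By Cauchy–Schwarz and (9), $\dot d^{\,2}\le3\varepsilon^2k(1)^2d^2+\gamma(1-\sigma)f$. Now $2d\dot d\le d^2+\dot d^{\,2}$ gives (12).

For (13), expand the following square, using $|x-\theta_2|\le1$ and $\theta_2w(0)=0$:
$$0\le\Big\|w_x+\frac{x-\theta_2}2w\Big\|^2\le\|w_x\|^2+\frac{\theta_1}2w(1)^2-\frac14\|w\|^2.$$
Together with (8) and Young's inequality, this yields
$$\begin{aligned}\dot E&=\varepsilon B\big(w(1)d-\wp w(1)^2-\|w_x\|^2\big)\\&\le\rho d^2-\varepsilon B\Big(\wp-\frac{\theta_1}2-\frac1{2\kappa}\Big)w(1)^2-\frac{\varepsilon B}4\|w\|^2.\end{aligned}$$
By (6), $f\le2\beta_2w(1)^2+(\varepsilon B/4-b)\|w\|^2$. Adding the two estimates and using (10), we get $\dot E+f\le\rho d^2-b\|w\|^2\le\rho d^2-b^*E$. $\square$

### 3.3 P-CETC

The dynamic variable $m$ is continuous across events. Between them it satisfies
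$$\dot m=-\eta m-\rho d^2+f+cW.\tag{14}$$
The Lyapunov function, the performance residual, and the triggering function are
$$V=E+m,\qquad W=e^{-b^*t}V_0-V,\qquad\Gamma=d^2-\gamma m-\frac c\rho W,\tag{15}$$
where $V_0=V(0)$.

Integrating (13) shows that $f$ is integrable near $t_j$, even for $L^2$ data. Along the held solution, (14) is therefore a linear equation for $m$ with locally integrable forcing. It has a unique solution, and $m,V,W,\Gamma$ are continuous on $[t_j,\infty)$ and $C^1$ on $(t_j,\infty)$.

Still along the held solution, define
$$T_j=\inf\{t>t_j:\Gamma(t)>0\},\qquad\Delta_j=\{t\in\mathbb R:t_j\le t\le T_j\}.\tag{16}$$
The P-CETC is the rule $t_{j+1}=T_j$.

Call an event $t_j$ *admissible* if $m(t_j)>0$ and $W(t_j)\ge0$. At such an event $\Gamma(t_j)<0$. By continuity, $\Gamma\le0$ on $\Delta_j$, and $\Gamma(T_j)=0$ if $T_j$ is finite.

**Lemma 2.** *Let $t_j$ be admissible. Then $m>0$ on $\Delta_j$, and $\dot V\le-b^*V+cW$ in its interior. Moreover,*
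$$W(t)\ge e^{-(\eta+c)(t-s)}W(s)\ge0\qquad\text{for }s\le t\text{ in }\Delta_j.\tag{17}$$

**Proof.** Equation (14) reads $\dot m+(\eta+\gamma\rho)m=f-\rho\Gamma\ge0$, so $m>0$. Adding (13) and (14) gives
$$\dot V\le-b^*E-\eta m+cW\le-b^*V+cW.$$
This says that $\dot W\ge-(b^*+c)W$. Since $W(t_j)\ge0$ and $b^*\le\eta$, (17) follows. $\square$

We now introduce the weight
$$p(r)=\frac{(a+\gamma\rho)e^{ar}-\gamma\rho}{a}.$$
It is strictly increasing, and by (11),
$$p'=ap+\gamma\rho,\qquad p(0)=1,\qquad p(\tau)=\frac1{1-\sigma}.\tag{18}$$

**Lemma 3.** *Let $t_j$ be admissible. If $s,t\in\Delta_j$ and $r=t-s\in[0,\tau]$, then*
$$e^{\eta r}\,\Gamma(t)\le p(r)\,d^2(s)-\gamma m(s)-\frac c\rho e^{-cr}W(s).\tag{19}$$
*In particular, $T_j>t_j+\tau$.*

**Proof.** For $s\le\xi\le t$, put $Q(\xi)=\gamma m(\xi)-p(t-\xi)\,d^2(\xi)$. By (12) and (14), with $p$ and $p'$ evaluated at $t-\xi$,
$$\dot Q+\eta Q\ \ge\ (p'-ap-\gamma\rho)\,d^2+\gamma\big(1-(1-\sigma)p\big)f+\gamma cW.$$
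By (18), the first term is zero and the second is nonnegative. By (17), so is the third. Hence $e^{\eta r}Q(t)\ge Q(s)$. Since $\Gamma(t)=-Q(t)-\frac c\rho W(t)$, inequality (19) follows from (17).

If $T_j\le t_j+\tau$, take $s=t_j$ and $t=T_j$. The left side of (19) is then zero, while the right side is negative because $d(t_j)=0$. This is impossible. $\square$

**Theorem 1 (Results under P-CETC; [9, Theorem 1]).** *Let Assumption 1 hold, choose the parameters as in Section 3.1, and let $u[0]\in L^2(0,1)$ and $m(0)>0$. Under the P-CETC, $\Gamma(t)\le0$ for all $t\ge0$, and the following hold.*

- **R1:** *Consecutive events satisfy $t_{j+1}-t_j\ge\tau$, so there is no Zeno behavior.*
- **R2:** *The closed loop has a unique solution $u\in C^0([0,\infty);L^2(0,1))\cap C^1(J\times[0,1])$ with $u[t]\in C^2([0,1])$ for $t>0$. Here $J$ is $\mathbb R_+$ with the event times removed.*
- **R3:** *$m(t)>0$ for all $t\ge0$.*
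- **R4:** *$\dot V\le-b^*V+c\,(e^{-b^*t}V_0-V)$ on $J$, and $V(t)\le e^{-b^*t}V_0$ for all $t\ge0$.*
- **R5:** *For all $t\ge0$,*
$$\|u[t]\|\le Me^{-b^*t/2}\sqrt{\|u[0]\|^2+m(0)},\qquad M=\sqrt{\frac{2\tilde L^2}B\max\Big\{\frac{B\tilde K^2}2,1\Big\}}.$$

As in [9, Proposition 1], the boundary condition with value $U_j$ is understood to hold for $t_j<t\le t_{j+1}$.

**Proof.** By Lemma 3, the P-CETC has the following property, with $\delta=\tau$:
$$t_j+\delta\le t_{j+1}\le T_j\qquad\text{whenever }t_j\text{ is admissible.}\tag{20}$$
The event $t_0$ is admissible because $W(0)=0$. If $t_j$ is admissible and $t_{j+1}$ is finite, then $t_{j+1}\in\Delta_j$. Since $m$ and $W$ do not jump, Lemma 2 shows that $t_{j+1}$ is admissible. Thus every event is admissible, and R1 follows.

By (20), the intervals $[t_j,t_{j+1})\subset\Delta_j$ cover $[0,\infty)$. Joining the unique held solutions gives R2. The inequality $\Gamma\le0$ holds on each interval, and Lemma 2 gives R3 and R4. Finally, by (6), R3, and R4,
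$$\|u[t]\|^2\le\frac{2\tilde L^2}BV(t)\le\frac{2\tilde L^2}Be^{-b^*t}\Big(\frac{B\tilde K^2}2\|u[0]\|^2+m(0)\Big),$$
which implies R5. $\square$

**Remark 1.** The proof uses the triggering rule only through (20). Hence $\Gamma\le0$ and R2–R5 hold for any rule that determines $t_{j+1}$ from the held solution and satisfies (20) with a fixed $\delta>0$.

The quotient method needs $m\ne0$, a limitation pointed out in [10, Remark 2]. Here it can be removed.

**Corollary 1.** *Under the other hypotheses of Theorem 1, let $m(0)=0$. Its conclusions remain valid, with $m\ge0$ in R3. Moreover,*
$$\|u[t]\|\le\tilde K\tilde Le^{-b^*t/2}\|u[0]\|.$$

**Proof.** Suppose that $m(t_j)\ge0$ and $W(t_j)\ge0$. Then $\Gamma\le0$ on $\Delta_j$, and the proof of Lemma 2 applies with $m\ge0$ in place of $m>0$.

To bound $T_j$, add $\nu>0$ to $m(t_j)$ and add $\nu e^{b^*t_j}$ to $V_0$. This leaves the held solution and $W(t_j)$ unchanged, and it makes $t_j$ admissible. Lemmas 2 and 3 hold for any value of the constant $V_0$, so the perturbed $\Gamma$ is nonpositive on $[t_j,t_j+\tau]$. It is affine in $\nu$ by (14) and (15). Letting $\nu\to0$ gives $T_j\ge t_j+\tau$.

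The induction in Theorem 1 now applies with $m\ge0$, and its last display gives the stated estimate. $\square$

### 3.4 P-PETC

Fix a period $0<h\le\tau$. In terms of $p$, the periodic trigger of [9] is
$$\begin{gathered}t_{j+1}=\inf\{t\in h\mathbb N:\ t>t_j,\ \tilde\Gamma(t)>0\},\\ \tilde\Gamma=a\Big(p(h)d^2-\gamma m-\frac c\rho e^{-ch}W\Big).\end{gathered}\tag{21}$$
We continue to write $T_j$ for the time (16) at which the continuous-time trigger would fire.

**Theorem 2 (Results under P-PETC).** *Under the hypotheses of Theorem 1, the rule (21) with $0<h\le\tau$ gives $\Gamma\le0$ on $[0,\infty)$ and R2–R5.*

**Proof.** We verify (20) with $\delta=h$. The lower bound is immediate. Let $t_j$ be admissible, and suppose that $T_j<t_{j+1}$. Let $s$ be the last point of $h\mathbb N$ in $[t_j,T_j]$, so that $r=T_j-s<h$. Then $\tilde\Gamma(s)\le0$, by (21) if $s>t_j$ and by admissibility if $s=t_j$.

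Since $\Gamma(T_j)=0$, Lemma 3 gives
$$0\le p(r)d^2(s)-\gamma m(s)-\frac c\rho e^{-cr}W(s).$$
As $m(s)>0$ and $W(s)\ge0$, this forces $d(s)\ne0$. Because $r<h$, the right side is then strictly less than $\tilde\Gamma(s)/a\le0$, a contradiction. Remark 1 completes the proof. $\square$

### 3.5 P-STC

Put $\mu=2\lambda_{\max}+\eta$ and
$$H_j=2\|k\|^2\Big(2+\frac{\varepsilon^2\|k\|^2}{\lambda_{\max}^2}\Big)\|u[t_j]\|^2.$$
The self-trigger of [9] is
$$\begin{gathered}t_{j+1}=t_j+\max\{\tau,\check\tau_j\},\\ \check\tau_j=\frac1{\mu+c}\ln\frac{\gamma m(t_j)+\gamma\rho H_j/\mu+cW(t_j)/\rho}{(1+\gamma\rho/\mu)H_j}.\end{gathered}\tag{22}$$
We read $\check\tau_j=\infty$ when $H_j=0$.

**Theorem 3 (Results under P-STC).** *Under the hypotheses of Theorem 1, the rule (22) gives $\Gamma\le0$ on $[0,\infty)$ and R1–R5.*

**Proof.** We verify (20) with $\delta=\tau$. Let $t_j$ be admissible. By Lemma 3, it suffices to show that $r=T_j-t_j\ge\check\tau_j$ when $T_j$ is finite.

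We bound the growth of $d$ as in [9]. By (1), (2), and Assumption 1,
$$\frac d{dt}\|u\|^2-2\lambda_{\max}\|u\|^2\le2\varepsilon u(1)\big(U_j-qu(1)\big)\le\frac{\varepsilon U_j^2}{2q}\le\frac{\varepsilon^2\|k\|^2}{\lambda_{\max}}\|u[t_j]\|^2.$$
Integration gives
$$d^2(t)\le2\|k\|^2\big(\|u[t_j]\|^2+\|u[t]\|^2\big)\le H_je^{2\lambda_{\max}(t-t_j)}.$$
On $\Delta_j$ we have $\dot m\ge-\eta m-\rho d^2$. Integrating this inequality, and using $\Gamma(T_j)=0$ and (17), we obtain
$$\begin{aligned}H_je^{\mu r}&\ge e^{\eta r}d^2(T_j)=e^{\eta r}\Big(\gamma m(T_j)+\frac c\rho W(T_j)\Big)\\&\ge\gamma m(t_j)-\frac{\gamma\rho H_j}\mu\big(e^{\mu r}-1\big)+\frac c\rho e^{-cr}W(t_j).\end{aligned}$$
Collect the terms in $e^{\mu r}$ and multiply by $e^{cr}\ge1$:
$$\Big(1+\frac{\gamma\rho}\mu\Big)H_je^{(\mu+c)r}\ge\gamma m(t_j)+\frac{\gamma\rho H_j}\mu+\frac c\rho W(t_j).$$
Hence $H_j>0$ and $r\ge\check\tau_j$. Remark 1 completes the proof. $\square$

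**Remark 2.** When $\eta\le2b/B$, we have $b^*=\eta$, and Theorems 2 and 3 give the corresponding theorems of [9]. That restriction is used in [9] to prove $W\ge0$ before the sign of $m$ is known. On $\Delta_j$, the inequality $\Gamma\le0$ holds by definition and gives the sign of $m$ first, so every $\eta>0$ is allowed.

## 4 Conclusions

The dwell-time of the performance-barrier trigger is the time that the solution of $p'=ap+\gamma\rho$ takes to rise from $1$ to $1/(1-\sigma)$. Using this solution as a weight on the squared holding error proves the main theorem of [9] directly, with its original hypotheses and constants. The periodic and self-triggered results follow because neither rule waits longer than the continuous-time trigger would from the same event.

## References

Numbered statements in [7], [9], and [10] refer to the arXiv versions.

[1] V. S. Dolk, D. P. Borgers, and W. P. M. H. Heemels, "Output-based and decentralized dynamic event-triggered control with guaranteed $\mathcal L_p$-gain performance and Zeno-freeness," *IEEE Trans. Automat. Control*, 62(1):34–49, 2017.

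[2] A. Girard, "Dynamic triggering mechanisms for event-triggered control," *IEEE Trans. Automat. Control*, 60(7):1992–1997, 2015.

[3] I. Karafyllis and M. Krstic, *Input-to-State Stability for PDEs*, Springer, 2019.

[4] W. Liu, "Boundary feedback stabilization of an unstable heat equation," *SIAM J. Control Optim.*, 42(3):1033–1043, 2003.

[5] D. Nešić, A. R. Teel, and D. Carnevale, "Explicit computation of the sampling period in emulation of controllers for nonlinear sampled-data systems," *IEEE Trans. Automat. Control*, 54(3):619–624, 2009.

[6] P. Ong and J. Cortés, "Performance-barrier-based event-triggered control with applications to network systems," *IEEE Trans. Automat. Control*, 69(7):4230–4244, 2024.

[7] B. Rathnayake and M. Diagne, "Observer-based periodic event-triggered and self-triggered boundary control of a class of parabolic PDEs," arXiv:2312.01313.

[8] B. Rathnayake and M. Diagne, "Global exponential stabilization of $2\times2$ linear hyperbolic PDEs via dynamic event-triggered backstepping control," *Automatica*, 183:112617, 2026.

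[9] B. Rathnayake, M. Diagne, J. Cortés, and M. Krstic, "Performance-barrier event-triggered control of a class of reaction-diffusion PDEs," *Automatica*, 174:112181, 2025. arXiv:2407.08178.

[10] B. Rathnayake, M. Diagne, N. Espitia, and I. Karafyllis, "Observer-based event-triggered boundary control of a class of reaction-diffusion PDEs," *IEEE Trans. Automat. Control*, 67(6):2905–2917, 2022. arXiv:2009.11936.

[11] A. Smyshlyaev and M. Krstic, "Closed-form boundary state feedbacks for a class of 1-D partial integro-differential equations," *IEEE Trans. Automat. Control*, 49(12):2185–2202, 2004.

[12] E. Somathilake and M. Diagne, "Observer-based performance-barrier event-triggered control of $2\times2$ linear hyperbolic PDEs," arXiv:2604.02508, 2026.

[13] E. Somathilake, B. Rathnayake, and M. Diagne, "Output feedback periodic event-triggered and self-triggered boundary control of coupled $2\times2$ linear hyperbolic PDEs," *Automatica*, 179:112433, 2025.

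[14] P. Tabuada, "Event-triggered real-time scheduling of stabilizing control tasks," *IEEE Trans. Automat. Control*, 52(9):1680–1685, 2007.

[15] P. Zhang, B. Rathnayake, M. Diagne, and M. Krstic, "Performance-barrier event-triggered PDE control of traffic flow," *IEEE Trans. Automat. Control*, 2025. arXiv:2501.00722.
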